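# Tight approximation bounds for the ship-to-shore problem with a fixed number of cargo kinds

Claude

*Autonomous unpublished manuscript*

**Keywords:** OR in defence; Ship-to-shore problem; Approximation algorithms; Linear programming; Hardness of approximation

## Abstract

In the ship-to-shore problem, a heterogeneous fleet of connectors shuttles resources to land through a limited number of (un)loading spots. Priority levels must be landed in order, and each resource set must be landed in one uninterrupted wave. Minimising the makespan is NP-hard, and to our knowledge no approximation guarantee was known. We determine the approximability of the problem up to constant factors when fuel is ignored, the data are in unary, and four quantities are bounded: the number of cargo kinds, the number of classes of spots, the spread of each connector's travel times, and the number of resource sets sharing a trip. The fleet and the numbers of spots, sets and levels are otherwise arbitrary. For $\Pi$ levels and $n$ consignments (the resource sets and the remaining cargo of each level), we give a deterministic polynomial-time $O(\min\{\Pi,\log n\})$-approximation. In particular, waves alone cost only a constant factor. Both terms are optimal, already for two cargo kinds. The factor $2\Pi$ is NP-hard to achieve for every fixed $\Pi$, and a factor $o(\log n)$ is impossible unless NP has quasi-polynomial-time algorithms. Even for a single commodity without resource sets, priorities rule out every constant factor unless P = NP.

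## 1. Introduction

When a coastal area cannot be reached by road, personnel, vehicles and supplies can be brought in from large ships by landing craft and helicopters, known as *connectors*. The ship-to-shore problem asks for a schedule of connector trips that completes this transfer as early as possible.

Wagenvoort et al. (2025a) identified two forms of coordination that such a schedule must respect in practice. The first is a strict order between *priority levels*. The second is that the members of a *resource set*, such as a unit and its vehicles, arrive together in one *delivery wave*. They proved the problem NP-hard and developed a branch-and-price algorithm and a greedy heuristic. In their experiments on naval data, the two forms of coordination behaved very differently. With resource sets only, the heuristic was optimal on every instance. With priorities only, half of the instances remained unsolved after an hour. The advantage of the heuristic under resource sets disappeared on artificial instances.

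This leaves two questions. How close to optimal can a fast planner be guaranteed to come, and which form of coordination stands in the way? Without any restriction little can be guaranteed, because waves can encode graph colouring (Proposition 1). That encoding, however, needs a new kind of cargo for every edge of the graph. In an actual operation, the units are composed from a short catalogue of equipment. We therefore fix the number $d$ of cargo kinds and let the fleet, the resource sets and the priority levels grow. Every connector may have its own speed and its own list of feasible loadings. We ignore fuel and write the data in unary. A further parameter $\beta$, defined in Section 2.1, accounts for the classes of spots, the spread of each connector's travel times, and the sharing of trips between resource sets.

Our contributions are the following. First, we give a deterministic algorithm with approximation ratio
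$$O\big(\beta\cdot\min\{d^4\,\Pi,\ d^3\log (n+1)\}\big)$$
that runs in polynomial time for fixed $d$ (Theorem 5). Here $\Pi$ is the number of levels, and $n$ is at most $\Pi$ plus the number of resource sets. The main step is a synchronisation theorem: for fixed $d$, a workload that the connectors can carry without coordination can be rearranged into waves at the loss of a constant factor, however many different speeds the fleet has. Second, we show that the dependence on $\Pi$ and on $n$ is best possible up to constant factors (Theorem 1). Third, we show that priorities exclude a constant ratio even for one bulk commodity (Theorem 2). Table 1 summarises the classification.

**Table 1.** Approximability for fixed $d\ge2$ and $\beta\ge 2$, with unary data and without fuel constraints. Entries marked † assume that NP has no quasi-polynomial-time algorithms.

| Coordination | Achievable ratio | Lower bound |
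|---|---|---|
| Resource sets only | $O(1)$ | ratio $2$ is NP-hard |
| Priorities only | $O(\log \Pi)$ | no ratio $o(\log\Pi)$ † |
| Both, $\Pi$ fixed | $O(\Pi)$ | ratio $2\Pi$ is NP-hard |
| Both, $\Pi$ arbitrary | $O(\log n)$ | no ratio $o(\log n)$ † |

Section 2 defines the problem and Section 3 discusses earlier work. Section 4 contains the hardness results and a linear programming relaxation. Section 5 turns fractional timetables into schedules, and Section 6 constructs these timetables. Section 7 concludes.

## 2. Problem definition

We use the discrete-time model of Wagenvoort et al. (2025a), with fuel consumption set to zero as in their complexity results.

Sea bases have loading spots and landing areas have unloading spots. Each connector $c\in\mathcal C$ can access some of the spots, and a spot serves at most one connector per period. In a *trip*, a connector is loaded during one period, travels to a landing area, and is unloaded during one period. If $c$ is served at spot $u$ in period $t$ and next at spot $v$, the second service takes place in period $t+1+t_{uvc}$ or later, where $t_{uvc}$ is an integer travel time. Connectors may wait, and may start at any accessible loading spot in period 1.

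Each resource has an origin, a destination and a priority level in $\{1,\dots,\Pi\}$, and no level is empty. Resources on the same trip agree in all three. There are also disjoint resource sets, each contained in one level. A feasible schedule delivers all resources and satisfies the following constraints.

* **Priorities.** Every unloading of level $\pi$ takes place in an earlier period than every unloading of level $\pi+1$.
* **Waves.** The periods in which a resource set is unloaded are consecutive.
* **Single use.** No connector makes two trips for the same resource set. This is constraint (44) of Wagenvoort et al. (2025a).

The makespan is the last unloading period, and OPT denotes its minimum. Connectors and spots are listed individually. Demands and travel times are written in unary, in keeping with a time-indexed model. The input size is $N$.

### 2.1. The parameters of an instance

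A *consignment* is either a resource set or the non-empty collection of all resources of one level that belong to no set. The latter is called *loose*. The number of consignments is $n$, so $\Pi\le n\le N$.

Resources are divided into $d$ *kinds*. Resources of one kind have the same origin and destination and are physically interchangeable, but they may belong to different levels and sets. Consignment $j$ thus has a demand vector $D_j\in\mathbb Z_{\ge0}^d$.

Connector $c$ has a downward closed set of *loadings* $\mathcal L_c\subseteq\mathbb Z_{\geq0}^d$, given by its maximal elements. A loading only involves kinds with a common origin and destination, both accessible to $c$. Resources of one consignment fit on $c$ exactly when their vector of counts lies in $\mathcal L_c$. No other structure is assumed, so $\mathcal L_c$ can express deck layouts, weight limits and incompatibilities. Let $q_{ci}$ be the largest amount of kind $i$ in a loading of $c$.

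Three more positive integers describe an instance.

* Trips that mix consignments may be permitted. Such a trip has its vector of counts in $\mathcal L_c$ and serves at most $\sigma$ consignments. Without resource sets, $\sigma=1$.
* The spots form $g$ *classes*. Spots in a class are at the same location and admit the same connectors. A class may have any size.
* The *round-trip time* $r_c$ is 2 plus the longest loaded travel time plus the longest empty travel time of $c$. We choose $\gamma$ such that $r_c\le\gamma\,(2+\text{shortest loaded travel time of }c)$ for all $c$. This does not restrict the ratio between the speeds of different connectors.

We put $\beta=\sigma\max\{g,\gamma\}$. An instance is *simple* if it has one sea base and one landing area with one class of spots each, each connector has the same travel time in both directions, and $\sigma=1$. For simple instances we can take $\beta=2$.

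**Example 1.** Consider a simple instance with $d=1$, one spot on each side, and blocks $b=1,\dots,L$. Block $b$ has $4^b$ connectors of capacity $\lambda_b$, where $\lambda_b$ exceeds the total capacity of all later blocks. Level $b$ consists of $2\cdot4^b$ resource sets of $\lambda_b$ units each. All travel times equal the number $m$ of connectors, so the round-trip time is $r=2m+2$.

If the order of the levels is ignored, each connector delivers two sets of its own block, and the makespan is below $2r$. Now impose the order. Every set of level $b$ needs a connector from blocks $1,\dots,b$, and there are fewer than $2\cdot4^b$ of these. Hence some connector unloads twice within each level, and $\mathrm{OPT}>Lr$. The priorities cost a factor of more than $L/2$, where $L=\Pi=\Theta(\log n)$.

## 3. Literature review

We first discuss the ship-to-shore problem itself, and then related problems and the techniques that we borrow.

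### 3.1. The ship-to-shore problem

Christafore Jr. (2017) and Strickland (2018) developed heuristics for the delivery of bulk fuel, and Danielson (2018) extended this approach to several commodities. Wagenvoort et al. (2025a) review this work and introduce the model with resource sets. Their reductions from Set Cover and 3-Partition use one level and no resource sets, so they do not address the effect of coordination. Wagenvoort et al. (2025b) study by simulation how the schedules behave under delays. We are not aware of an earlier polynomial-time algorithm with a worst-case guarantee.

### 3.2. Related problems

A wave resembles a job that needs several machines at once. Chen and Miranda (2001) give an approximation scheme for such jobs when the number of machines is fixed. For arbitrarily many heterogeneous machines, the closest results are the constant-factor algorithms of Fotakis et al. (2019, 2021) for malleable jobs. In those models, all machines of a job are occupied during the same interval, and in the malleable case a smaller allocation makes the job slower. The connectors of a wave, in contrast, are occupied for different lengths of time, and an allocation that is slightly too small is infeasible.

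Agents with individual recovery times appear in pinwheel covering (Kawamura & Soejima, 2020; Kanellopoulos, 2026), where each period needs a single agent. Vehicle routing with non-uniform speeds admits constant-factor approximations (Gørtz et al., 2010), but has no synchronisation or order between deliveries. In fixed order scheduling (Berger et al., 2024), the order binds only the jobs on the same machine.

Several of our tools are classical. Lemma 2 combines filtering (Lin & Vitter, 1992) with the truncated capacities of knapsack-cover inequalities (Carr et al., 2000). Lemma 4 uses the buckets of Shmoys and Tardos (1993), followed by two successive matchings in the spirit of Alon (1992). Letting a smaller demand borrow the allocation of larger ones goes back to Fernandez de la Vega and Lueker (1981), and grouping machines by speed is used by Chudak and Shmoys (1999). Encoding three-dimensional matching by vectors with a constant coordinate sum follows Woeginger (1997).

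## 4. Complexity and mathematical model

Section 4.1 shows which guarantees cannot be achieved. Section 4.2 gives the relaxation on which our algorithms are based.

### 4.1. Hardness of approximation

All instances constructed in this section are feasible. We begin with connectors of equal speed.

**Theorem 1.** *Consider simple instances with two kinds, one loading spot, one unloading spot and equally fast connectors.*

*(a) For every fixed $\Pi\ge1$, it is NP-hard to approximate the makespan within a factor $2\Pi$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(\log^2 s)})$, where $s$ is the input length, there is no polynomial-time $o(\log n)$-approximation. This holds even without resource sets, in which case $n=\Pi$.*

**Proof.** In Three-Dimensional Matching we are given disjoint sets $X,Y,Z$ of size $\nu$ and a set of triples in $X\times Y\times Z$. Petrank (1994) showed that, for some constant $\varepsilon>0$, it is NP-hard to distinguish *yes-instances*, which have $\nu$ disjoint triples, from *no-instances*, which have at most $(1-\varepsilon)\nu$ disjoint triples. We may assume that every element occurs in a triple.

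Let $K=1+\lceil7/\varepsilon\rceil$ and let $L\ge1$. For $b=1,\dots,L$, block $b$ is the disjoint union of $K^{b-1}$ copies of the given instance. Write its ground sets as $X_b=\{1,\dots,\nu_b\}$, $Y_b$ and $Z_b$, and number its triples $1,\dots,E_b$. Define
$$M_b=3E_b\nu_b,\qquad \lambda_b=1+\sum_{b'>b}2\nu_{b'}\lambda_{b'}M_{b'},\qquad v_b(u)=\lambda_b\,(u,\ M_b-u).$$
Create a connector for each element of $Y_b\cup Z_b$. If triple number $e$ is $(x,y,z)$, give connector $y$ the maximal loading $v_b(e)$, and give connector $z$ the maximal loading $v_b(3E_bx-e)$. For each $x\in X_b$, create a consignment with demand
$$\lambda_b\,(3E_bx,\ 2M_b-3E_bx).$$
The two loadings of any triple containing $x$ add up to this demand, so the instance will be feasible.

For (a), each consignment is a resource set and block $b$ forms level $b$. For (b), each consignment is loose and forms its own level, and the levels are ordered by block. With $m$ connectors in total, all travel times are $\tau=2Lm$. Put $r=2\tau+2$.

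Suppose that we start from a yes-instance. Perfect matchings of the blocks give every consignment its own two connectors. Load these pairs in priority order in periods $1,\dots,m$, and unload each connector $\tau+1$ periods after its loading. This schedule is feasible and has makespan $\tau+m+1$.

Now suppose that we start from a no-instance. We claim that, for every block $b$, some connector makes two trips for the consignments of block $b$. Assume otherwise. The earlier blocks have
$$m'\le 2\nu_b/(K-1)<\varepsilon\nu_b/3$$
connectors, so at least $\nu_b-m'$ consignments of block $b$ use none of them. Consider such a consignment $x$. The connectors of later blocks bring it fewer than $\lambda_b$ units in total. Extend the loads of its block-$b$ connectors to maximal loadings. These loadings and the demand are multiples of $\lambda_b$, so the sum of the loadings dominates the demand.

Each of these loadings has coordinate sum $\lambda_bM_b$, while the demand has coordinate sum $2\lambda_bM_b$. Hence $x$ uses at least two connectors of block $b$. If it uses exactly two, with loadings $v_b(u)$ and $v_b(u')$, then $u+u'=3E_bx$. Let $e,e'$ be the triples that define these loadings. If both connectors lie in $Y_b$, or both lie in $Z_b$, then $u+u'\equiv\pm(e+e')\not\equiv0 \pmod{3E_b}$. So there is one of each, and $e\equiv e'\pmod{3E_b}$. It follows that $e=e'$ and that this triple contains $x$.

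The consignments under consideration that use exactly two block-$b$ connectors therefore correspond to disjoint triples, so there are at most $(1-\varepsilon)\nu_b$ of them. The number of block-$b$ connectors used is then at least
$$3(\nu_b-m')-(1-\varepsilon)\nu_b>2\nu_b.$$
This contradiction proves the claim.

Thus the first and last unloadings of each block are at least $r$ periods apart. The blocks are unloaded in order, starting no earlier than period $\tau+2$. Hence
$$\mathrm{OPT}\ge\tau+2+Lr>2L(\tau+m+1).$$

If the matching instance has size $s$, then $n\le K^Ls$ and $N\le(K^Ls)^{O(L)}$. Taking $L=\Pi$ fixed proves (a). Taking $L=\lceil\log_2s\rceil$ gives $\log n=O(L)$ and $N=2^{O(\log^2s)}$, which proves (b). ■

When speeds differ, a single commodity is enough to exclude a constant ratio. The next theorem also gives a bound in terms of the input size. The Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001) implies that 3-SAT cannot be solved in time subexponential in the number of variables.

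**Theorem 2.** *For simple instances with one kind and no resource sets, it is NP-hard to approximate the makespan within any constant factor. Under ETH, there is no polynomial-time $o(\log N/\log\log N)$-approximation.*

**Proof.** We reduce from 3-Partition, which is strongly NP-complete (Garey & Johnson, 1979). Its input consists of integers $a_1,\dots,a_{3s}\in(B/4,B/2)$ with sum $sB$. It asks whether they can be split into $s$ groups of sum $B$.

Let $L\geq1$, $R=12sL$ and $\lambda_k=(3sBR)^k$. For $k=1,\dots,L$, create $3s$ connectors of *type* $k$, with capacities $\lambda_ka_1,\dots,\lambda_ka_{3s}$ and travel time $R^k/2-1$. Their round-trip time is $R^k$. Each side has as many spots as there are connectors.

For $u=1,\dots,R^{L-k}$, create a *gadget* of type $k$ that consists of $s$ levels with demand $\lambda_kB$ each. Its $v$-th level has *nominal period* $uR^k+(k-1)s+v$. Since $Ls<R$, all nominal periods are distinct. Order the levels by nominal period. The levels of each gadget are then consecutive.

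Suppose that a partition exists. Let the $v$-th group of type-$k$ connectors deliver the $v$-th level of every type-$k$ gadget in its nominal period. Each type-$k$ connector unloads once every $R^k$ periods, so this is feasible. The makespan is less than $2R^L$.

Suppose that no partition exists, and assume that some schedule has makespan at most $LR^L/2$. The $v$-th unloading of a type-$k$ connector occurs after period $vR^k/2$, so the connector makes at most $LR^{L-k}$ trips.

Call a type-$k$ gadget *quick* if its first and last unloadings are less than $R^k$ periods apart. A connector of type $k'\le k$ makes at most $R^{k-k'}$ trips for such a gadget. The types below $k$ therefore contribute at most
$$\sum_{k'<k}R^{k-k'}sB\lambda_{k'}\le\lambda_k\sum_{p\ge1}\frac{sB}{(3sB)^p}<\lambda_k$$
units. If no connector of type above $k$ served the gadget, its $s$ levels would thus receive disjoint groups of type-$k$ connectors, each of capacity at least $\lambda_kB$. This would give a partition. Hence every quick gadget uses a trip of a type above $k$. The number of these trips is at most
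$$3sL\sum_{k'>k}R^{L-k'}\le 6sLR^{L-k-1}=R^{L-k}/2 .$$
So at least half of the type-$k$ gadgets are not quick, and together they span more than $R^L/2$ periods. Different gadgets span disjoint sets of periods. Summing over $k$ gives a makespan above $LR^L/2$, a contradiction.

The gap between the two cases exceeds $L/4$, and $N\le(sBL)^{O(L)}$. Fixed values of $L$ prove the first statement. Under ETH there is an $\eta>0$ such that 3-Partition cannot be solved in time $2^{O((sB)^\eta)}$, because 3-SAT reduces to its unary version in polynomial time. Take $L=\lceil(sB)^{\eta/2}\rceil$. Then $\log N=O(L\log L)$, so $\log N/\log\log N=O(L)$ and $N^{O(1)}=2^{O((sB)^\eta)}$. This proves the second statement. ■

Finally, the standard link between multiprocessor jobs and colouring shows why the number of kinds has to be restricted.

**Proposition 1.** *If $d$ is part of the input, then for every $\varepsilon>0$ it is NP-hard to approximate the makespan within $n^{1-\varepsilon}$, even for simple instances with one level.*

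**Proof.** Take a graph with $n$ vertices, no isolated vertex and chromatic number $\chi$. For each edge, create a kind, a spot on each side, and a connector that carries one unit of that kind only. For each vertex, create a resource set with one unit for each incident edge. All travel times are $n$, so $r=2n+2$.

Landing one colour class per round trip gives $\mathrm{OPT}\le\chi r$. Conversely, a wave lasts fewer than $n$ periods, so the waves of adjacent vertices start at least $r/2$ periods apart. Give a wave that starts in period $t$ the colour $\lceil 2t/r\rceil$. A schedule of makespan $C$ then yields a proper colouring with at most $\lceil2C/r\rceil\le4C/r$ colours. The claim follows because, for every $\varepsilon>0$, it is NP-hard to approximate $\chi$ within $n^{1-\varepsilon}$ (Zuckerman, 2007). ■

### 4.2. Linear programming relaxation

A visit to a class of $\kappa$ spots uses a fraction $1/\kappa$ of that class for one period. For $q_{ci}>0$, define the *width*
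$$w_{ci}=1/\kappa+1/\kappa',$$
where $\kappa$ and $\kappa'$ are the sizes of the largest classes accessible to $c$ at the origin and the destination of kind $i$. A trip of $c$ that carries kind $i$ has width $w_{ci}$. This is well defined, since all kinds on a trip have the same origin and destination.

A *plan* for consignment $j$ is a collection of untimed trips $(c,\ell)$, with $0\ne\ell\in\mathcal L_c$, whose loads add up to $D_j$. For a resource set, the connectors must be distinct. Let $n_c(P)$ be the number of trips of $c$ in plan $P$, and let $w(P)$ be the total width of $P$. For an integer $T$, the program $\mathrm{LP}(T)$ has a variable $x_{jP}\ge0$ for each plan $P$ of $j$ that uses only connectors with $r_c\le T$:

$$\sum_P x_{jP}=1\qquad\text{for all } j,\tag{1}$$
$$\sum_{j,P}n_c(P)\,x_{jP}\le T/r_c\qquad\text{for all } c,\tag{2}$$
$$\sum_{j,P}w(P)\,x_{jP}\le T.\tag{3}$$

This program only measures workload. It does not say when any trip takes place.

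**Lemma 1.** *If a schedule of makespan $C$ satisfies all constraints except possibly the priority and wave constraints, then $\mathrm{LP}(\beta C)$ is feasible. In time $N^{O(d)}$ we can either find the least integer $T\ge\Pi$ for which $\mathrm{LP}(T)$ is feasible, together with a solution, or conclude that the instance is infeasible.*

**Proof.** The trips of connector $c$ occupy disjoint sets of at least $r_c/\gamma$ periods. So there are at most $\gamma C/r_c$ of them, and $r_c\le\gamma C$ if $c$ is used. A class of $\kappa$ spots receives at most $\kappa C$ visits, so all trips together have width at most $gC$. Splitting each trip by consignment multiplies these totals by at most $\sigma$. It gives a plan for every consignment, and hence a solution of $\mathrm{LP}(\beta C)$.

The plans of a consignment are represented by paths in an acyclic network of size $N^{O(d)}$. A node records the remaining demand and, for a resource set, the next connector to be used or skipped. Constraints (2) and (3) are linear in the arc flows. We can therefore solve the program as a flow problem with side constraints and decompose the flows into paths. If some consignment has no plan, the instance is infeasible. Otherwise $T=N\max_cr_c$ is feasible, and we search the values up to this one. ■

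From now on, $T$ and $x$ are the output of Lemma 1, and connectors with $r_c>T$ are discarded. Since $\mathrm{OPT}\ge\Pi$, we have
$$\Pi\le T\le\beta\cdot\mathrm{OPT}.\tag{4}$$
Regard $x_{j\cdot}$ as the distribution of a random plan for $j$. Let $W_j$ be its expected width and $y_{jc}$ the expected number of trips of $c$. Let $y_{jci}\le y_{jc}$ be the expected number of these trips that carry kind $i$. Then $\sum_jW_j\le T$, and for every kind $i$,
$$\sum_jy_{jci}\le\sum_j y_{jc}\le T/r_c,\qquad\sum_{j,c}w_{ci}\,y_{jci}\le T.\tag{5}$$

We say that non-negative weights $(u_c)_{c\in\mathcal C}$ *cover $z$ units of kind $i$ $\rho$ times* if
$$\sum_cu_c\min\{q_{ci},z\}\ge\rho z.$$
The function $\min\{q,z\}$ is non-decreasing and subadditive in $z$, and $\min\{q,z\}/z$ is non-increasing. This gives three facts.

* **(C1)** Weights that cover $z$ units $\rho$ times also cover any smaller amount $\rho$ times.
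* **(C2)** If $u$ covers $z$ units $\rho$ times and $u'$ covers $z'$ units $\rho$ times, then $u+u'$ covers $z+z'$ units $\rho$ times.
* **(C3)** If some trips together carry at least $z$ units of kind $i$, then giving weight 1 to each of them that carries kind $i$ covers $z$ units once.

The next lemma splits a resource set into a *core*, which is loaded exactly, and a *remainder*, which is covered fractionally, one kind at a time.

**Lemma 2.** *For a resource set $j$ and $A\subseteq\mathcal C$, we can compute a remainder $z_j\le D_j$ and a core with the following properties. The core is a plan for $D_j-z_j$ that uses only connectors in $A$ and has width at most $2W_j$. For every $i$, the weights $(2d\,y_{jci})_{c\notin A}$ cover $z_{ji}$ units of kind $i$ once.*

**Proof.** Let $Z_i$ be the amount of kind $i$ that the random plan puts on connectors outside $A$. Let $\zeta_i$ be the least non-negative integer with $\Pr[Z_i>\zeta_i]\le1/(2d)$. The event that $Z_i\le\zeta_i$ for all $i$ has probability at least $1/2$, so it contains a plan of width at most $2W_j$. Take the trips of this plan on $A$ as the core, and its other loads as $z_j$. Then $z_{ji}\le\zeta_i$.

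If $\zeta_i\ge1$, then $\Pr[Z_i\ge\zeta_i]>1/(2d)$. Applying (C3) on this event and taking expectations gives
$$\sum_{c\notin A}y_{jci}\min\{q_{ci},\zeta_i\}\ge\zeta_i/(2d).$$
The claim follows from (C1). ■

## 5. From fractional timetables to schedules

This section reduces the problem to finding a fractional timetable for the resource sets. We deal in turn with the spots, with integrality, and with the loose consignments. All constructions take polynomial time.

### 5.1. Assigning the spots

A *timetable* of length $H$ gives each consignment a plan, and each trip a rational time in $[0,H]$, such that:

* **(T1)** trips of the same connector $c$ are at least $r_c$ apart;
* **(T2)** all trips of a resource set have the same time;
* **(T3)** trips of an earlier level have strictly smaller times than trips of a later level.

Its width is the total width of its trips. A timetable may overload the spots at any moment, but this is cheap to repair.

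**Lemma 3.** *A timetable of length $H$ and width $W$ yields a feasible schedule of makespan at most $H+W+T+\Pi$.*

**Proof.** Let $a_c$ be 1 plus the longest loaded travel time of $c$. For a trip of $c$ at time $t$, create a loading event at time $T+t-a_c\geq 1$ and an unloading event at time $T+t$. The two events use the classes that define the width of the trip. An event at a class of $\kappa$ spots has width $1/\kappa$.

Sort the events by time, keeping the unloading events of each resource set adjacent. Directly after the last unloading event of each level, insert a dummy event of width 1. The *position* of an event is its time plus the total width of the events before it. Execute each real event in the period obtained by rounding its position down.

Positions differ by at least as much as times do. The gaps $a_c$ after a loading and $r_c-a_c$ after an unloading are integers, so they survive the rounding. Hence all travel times are respected. Events at a class of $\kappa$ spots have positions at least $1/\kappa$ apart, so at most $\kappa$ of them fall in one period.

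Adjacent unloading events of a resource set have positions at most 1 apart, so the set is unloaded in consecutive periods. The dummy events put different levels in different periods, in the correct order. Finally, no position exceeds $T+H+W+\Pi$. ■

### 5.2. Rounding

A *draft* gives each consignment $j$ a remainder $z_j\le D_j$ and a core, that is, a plan for $D_j-z_j$ with timed trips. For each kind $i$, it also gives $j$ a finite collection of *offers*. An offer consists of a connector $c$ with $q_{ci}>0$, a time and a positive weight. Core trips and offers together must satisfy (T2) and (T3). We also require:

* **(D1)** the offers for $j$ and $i$ cover $z_{ji}$ units of kind $i$ twice;
* **(D2)** a core trip of $c$ is at least $r_c$ away from every other core trip of $c$ and from every offer of $c$;
* **(D3)** the offers of $c$ in any half-open interval of length $2r_c$ have total weight at most $1/2$.

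An offer of weight $u$ contributes $u\,w_{ci}$ to the width of the draft.

**Lemma 4.** *A draft can be turned into a timetable without increasing its length or width.*

**Proof.** Fix $j$ and $i$ with $z=z_{ji}>0$, and give an offer of $c$ the value $\min\{q_{ci},z\}$. Sort the offers by non-increasing value. Cut the list into consecutive *buckets* of weight 1, splitting offers where necessary. The last bucket may be incomplete.

Any offer in a bucket is worth at least the weighted total value of the next bucket. The first bucket has weighted total value at most $z$. By (D1), any choice of one offer from each complete bucket therefore has total value at least $2z-z=z$. Discard the incomplete buckets. It remains to make such choices for all $j$ and $i$ without conflicts.

For each connector $c$, call the intervals $[2ar_c,(2a+2)r_c)$ its *even windows* and the intervals $[(2a+1)r_c,(2a+3)r_c)$ its *odd windows*, where $a\in\mathbb Z$. Two times less than $r_c$ apart lie in a common window.

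Form a bipartite multigraph between buckets and even windows, with one edge per offer and $w_{ci}$ as its cost. After doubling the weights, every bucket has fractional degree 2. By (D3), every window has fractional degree at most 1. By integrality of minimum-cost flows, we can choose two offers from each bucket, with at most one in each even window, at cost at most twice the width of the offers.

An odd window meets two even windows, so it contains at most two chosen offers. Weight $1/2$ on each chosen offer is therefore a fractional matching between buckets and odd windows that saturates the buckets. A minimum-cost integral matching keeps one offer per bucket and at most one per odd window. Its cost is at most the width of the original offers.

No two surviving offers of $c$ share a window, so they are at least $r_c$ apart. Turn each into a trip that carries only its own kind. Reduce the loads so that they add up to $z_{ji}$, and delete empty trips. Together with (D2), this gives (T1). Conditions (T2) and (T3) are inherited, and (T1) and (T2) imply that the connectors of a resource set are distinct. ■

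### 5.3. Inserting the loose consignments

A *set draft* is a draft for the resource sets alone, with two additional properties. First, (D3) holds with $1/4$ in place of $1/2$. Second, the time axis is divided into consecutive intervals, one per level, such that the times of each level lie in the interior of its interval and every core trip of $c$ is at least $r_c$ away from both ends. A level without resource sets may have an interval of length zero.

**Lemma 5.** *A set draft of length $H$ and width $W$ yields a feasible schedule for the whole instance, of makespan at most $H+W+21\,d\,(1+\ln\Pi)\,T$.*

**Proof.** For each kind $i$, sort the at most $\Pi$ loose consignments by non-increasing $D_{ji}$. If $j$ has rank $\rho$ and $D_{ji}>0$, put
$$u_c=\frac2\rho\sum_{j'\text{ of rank}\le\rho}y_{j'ci}.$$
By (C3) and (C1), these weights cover $D_{ji}$ twice. By (5), $u_c\le2T/(\rho r_c)$, and their width is at most $2T/\rho$.

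Cut the time axis at the end of the level of $j$ and insert $M=\lceil16T/\rho\rceil$ unit intervals. Note that $M\le17T/\rho$, since $\rho\le\Pi\le T$. At the midpoint of each unit interval, offer each connector $c$ with weight $u_c/M\le1/(8r_c)$. Do this separately for every pair $(j,i)$, and leave the cores of loose consignments empty.

Insertion does not decrease distances between existing times, so the properties of the set draft persist. The new offers are at least $r_c$ away from all core trips of $c$. Their distinct times are at least 1 apart, so they add weight at most $1/4$ to a half-open interval of length $2r_c$. We thus obtain a draft for all consignments.

Length and width together have grown by at most $d\sum_{\rho\le\Pi}19T/\rho\le19d(1+\ln\Pi)T$. Now apply Lemmas 4 and 3, using $\Pi\le T$. ■

## 6. Approximation algorithms

We construct two set drafts. The first is short when there are few levels. The length of the second does not depend on the number of levels.

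### 6.1. Synchronising the waves of one level

A core may need many connectors of different speeds to be free at the same moment. Even if each of them is usually free, there may be no such moment. A remainder with spare coverage does not have this problem, because it can do without some of its connectors. We therefore move cargo from the cores to the remainders, until only a few sets depend on particular slow connectors.

**Theorem 3.** *The resource sets of any one level have a set draft of length $O(d^4T)$ and width at most $18d^2T$, in which all times are at least $T$ away from both ends. It can be computed from $x$ in polynomial time.*

**Proof.** Throughout, $j$ ranges over the resource sets of the level. Let $K=128d^2$.

*Step 1: initial cores and reserves.* Apply Lemma 2 to each $j$ with $A_j=\{c:y_{jc}\ge1/K\}$. By (5), connector $c$ lies in at most $KT/r_c$ cores. The cores have total width at most $2T$.

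Define *reserve* weights $u_{jci}=8d\,y_{jci}$ for $c\notin A_j$, and $u_{jci}=0$ otherwise. They cover $z_{ji}$ four times, have total width at most $8d^2T$, and satisfy
$$\sum_iu_{jci}\le 8d^2/K=1/16,\qquad\sum_{j,i}u_{jci}\le8d^2T/r_c .$$

*Step 2: shrinking the cores.* Connector $c$ has *scale* $k\ge0$ if $T/2^{k+1}<r_c\le T/2^k$. It then lies in at most $2^{k+1}K$ cores. Let $e_{jki}$ be the amount of kind $i$ carried by scale-$k$ connectors in the initial core of $j$.

For each pair $(k,i)$, list the sets by non-increasing $e_{jki}$ and cut the list into blocks of
$$B_k=128\,dK\,2^k$$
sets. The last block may be smaller. Set $j$ is *heavy at scale $k$* if, for some $i$, it has $e_{jki}>0$ and lies in the first block of list $(k,i)$.

Whenever $j$ is not heavy at scale $k$, delete the scale-$k$ trips from its core. For each $i$ with $e_{jki}>0$, add $e_{jki}$ to $z_{ji}$, and let $j$ *borrow* from the block that precedes its own in list $(k,i)$. That is, for every trip in the initial cores of that block that has a scale-$k$ connector $c$ and carries kind $i$, add $4/B_k$ to $u_{jci}$.

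Each of the $B_k$ sets $j'$ in the preceding block has $e_{j'ki}\ge e_{jki}$. By (C3), the borrowed weights cover $e_{jki}$ four times. By (C2), the reserves still cover each $z_{ji}$ four times.

A set borrows weight at most $d\cdot2^{k+1}K\cdot4/B_k=1/16$ on any one connector. An initial core trip lends to at most $B_k$ sets per kind, so it lends weight at most $4d$ in total. Hence the final reserves satisfy
$$\sum_iu_{jci}\le\frac18,\qquad\sum_{j,i}u_{jci}\le(8d^2+4dK)\frac T{r_c}\le5dK\frac T{r_c}.\tag{6}$$
Cores and reserves have total width at most $2T+8d^2T+8dT\le18d^2T$. A connector that remains in the core of $j$ has no reserve weight for $j$, since it lies in $A_j$ and $j$ does not borrow at its scale.

Define the *depth* of $j$ as the smallest scale at which it is heavy. If there is none, the core of $j$ is now empty and its depth is $\infty$. For finite $h$, the number of sets of depth at most $h$ is at most
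$$\sum_{k\le h}dB_k\le256\,d^2K\,2^h.\tag{7}$$

*Step 3: choosing the times.* Process the sets in order of non-decreasing depth. Each receives a time in $\{1,\dots,H\}$, where $H=1100\,d^2KT$. Call connector $c$ *busy* at time $t$ if either

* an already placed core trip of $c$ is less than $r_c$ away from $t$, or
* the already placed offers of $c$ that are less than $2r_c$ away from $t$ have total weight above $1/8$.

The first condition holds at no more than $2r_c\cdot KT/r_c=2KT$ times. By (6), the second holds at no more than $8\cdot4r_c\cdot5dKT/r_c=160dKT$ times. So every connector, whatever its speed, is busy at no more than $162dKT$ times.

Let $j$ be the next set, and let $h$ be its depth. We exclude two groups of times.

First, for each $i$ with $z_{ji}>0$, we exclude the times at which busy connectors account for more than half of the sum $\sum_cu_{jci}\min\{q_{ci},z_{ji}\}$. By Markov's inequality, there are at most $324dKT$ such times per kind, and at most $324d^2KT$ in total.

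Second, if $h$ is finite, we exclude the times that are less than $T/2^h$ away from an already placed set. Since a connector of scale $h$ exists, $T/2^h\ge1$. Each placed set thus excludes at most $3T/2^h$ times. All placed sets have depth at most $h$, so by (7) they exclude at most $768d^2KT$ times.

As $324+768<1100$, some time $t$ remains. Place the core of $j$ at $t$. For each connector $c$ that is not busy at $t$, turn its positive reserve weights $u_{jci}$ into offers at $t$.

*Verification.* At least half of the fourfold coverage is kept, which gives (D1).

A new core trip of $c$ has $r_c\le T/2^h$, so it is at least $r_c$ away from everything placed earlier. A new offer of $c$ is at least $r_c$ away from the earlier core trips of $c$, because $c$ is not busy. Within one set, the core connectors are distinct and have no offers. This gives (D2).

Consider a half-open interval of length $2r_c$ that receives new offers of $c$ at time $t$. It previously held weight at most $1/8$, because $c$ is not busy at $t$. By (6), it now holds at most $1/4$.

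Adding a margin of length $T$ at both ends completes the set draft. ■

### 6.2. Any number of levels

The second construction places the sets one after another in priority order. Each set gets a private interval, within which the fast connectors of its core can complete a round trip. Slower connectors are shared through offers. The point is that few sets need a long interval.

**Theorem 4.** *The resource sets have a set draft whose length and width are both $O(d^3\,T\log(n+1))$. It can be computed from $x$ in polynomial time.*

**Proof.** Let $\Lambda=\lceil\log_2n\rceil$. For $h=0,\dots,\Lambda$, put
$$p_h=32d^2T/2^h,\qquad A_h=\{c:r_c\le p_h\}.$$
Apply Lemma 2 to every resource set $j$ with $A=A_h$, and call the remainder $z^h_j$. Let $S_{hi}$ consist of the $2^h$ resource sets with the largest values $z^h_{ji}$, or of all resource sets if there are fewer. Call $j$ *large at $h$* if, for some $i$, we have $j\in S_{hi}$ and $z^h_{ji}>0$.

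No set is large at 0, because $A_0$ contains all connectors. Let $h(j)$ be the greatest $h\le\Lambda$ at which $j$ is not large. If $h(j)=h<\Lambda$, then $j$ is large at $h+1$, which holds for at most $d2^{h+1}$ sets. At most $n\le2^\Lambda$ sets have $h(j)=\Lambda$. Therefore
$$\sum_j2^{-h(j)}\le2d\Lambda+1.\tag{8}$$

Give $j$ the core and the remainder obtained for $h=h(j)$. If $z^h_{ji}>0$, then $j\notin S_{hi}$. In that case $S_{hi}$ has exactly $2^h$ members, and each has a remainder of at least $z^h_{ji}$ units of kind $i$. Put
$$u_{jci}=\frac{4d}{2^h}\sum_{j'\in S_{hi}}y_{j'ci}\qquad(c\notin A_h),$$
and set all other weights to zero. By Lemma 2 and (C1), these weights cover $z^h_{ji}$ twice. By (5),
$$\sum_iu_{jci}\le\frac{4d^2T}{2^hr_c}=\frac{p_h}{8r_c},\qquad\sum_{c,i}w_{ci}\,u_{jci}\le\frac{4d^2T}{2^h}.\tag{9}$$

Arrange the sets in any order that agrees with the priorities. Give them consecutive intervals, where the interval of $j$ has length $2p_{h(j)}$. Place the core of $j$, and its positive weights $u_{jci}$ as offers, at the midpoint. Conditions (T2), (T3) and (D1) hold.

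A core connector $c$ of $j$ has $r_c\le p_{h(j)}$ and has no offer for $j$. Its trip is at least $r_c$ away from both ends of the interval of $j$. This gives (D2) and the required distance from the ends of the level.

If $j$ has an offer of $c$, then $p_{h(j)}<r_c$. Consider the sets with offers of $c$ in a given interval of length $2r_c$. Their private intervals have disjoint interiors and lie in an interval of length $4r_c$. Their values $p_{h(j)}$ therefore sum to at most $2r_c$. By (9), their offers of $c$ have total weight at most $1/4$.

By (8) and (9), the length is at most $64d^2(2d\Lambda+1)T$, and the width is at most $2T+4d^2(2d\Lambda+1)T$. ■

### 6.3. The guarantee

**Theorem 5.** *For the model of Section 2, there is a deterministic algorithm that runs in time $N^{O(d)}$ and either correctly reports infeasibility or returns a feasible schedule of makespan*
$$O\big(\min\{d^4\,\Pi,\ d^3\log(n+1)\}\big)\cdot T,$$
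*where $T\le\beta\cdot\mathrm{OPT}$ is the value of Lemma 1. The implied constant is absolute.*

**Proof.** Compute $T$ and $x$ by Lemma 1. Apply Theorem 3 to every level and concatenate the results. Because of the margins, times of different levels are at least $2T\ge2r_c$ apart, so the concatenation is a set draft. Its length and width are $O(d^4\Pi T)$. Theorem 4 gives a second set draft.

Apply Lemma 5 to both and return the better schedule. The additive term $21d(1+\ln\Pi)T$ is absorbed by both bounds, since $\Pi\le n$. The inequality $T\le\beta\cdot\mathrm{OPT}$ is (4). ■

Theorems 1 and 5 together give the classification in Table 1.

**Corollary 1.** *Fix upper bounds of at least 2 on $d$ and $\beta$ in the model of Section 2. If $\mathrm P\ne\mathrm{NP}$, the best polynomial-time approximation ratio for a fixed number $\Pi$ of levels is $\Theta(\Pi)$. If $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{O(\log^2s)})$, the best ratio for arbitrarily many levels is of order $\log n$: the ratio $O(\log n)$ is achievable and $o(\log n)$ is not, with or without resource sets.*

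Since the relaxation ignores timing, we also obtain a bound on what coordination itself costs. It needs no complexity assumption.

**Corollary 2.** *For a feasible instance, let $\mathrm{OPT}_0$ be the optimal makespan when the priority and wave constraints are dropped and all other constraints are kept. For fixed $d$ and $\beta$,*
$$\mathrm{OPT}=O\big(\min\{\Pi,\log(n+1)\}\big)\cdot\max\{\mathrm{OPT}_0,\Pi\},$$
*and there are instances with $d=1$ on which this is tight up to a constant factor. In particular, with one level, imposing waves increases the optimal makespan by at most a constant factor.*

**Proof.** Lemma 1 gives $T\le\max\{\beta\,\mathrm{OPT}_0,\Pi\}$, so the bound follows from Theorem 5. Example 1 shows that it is tight. ■

## 7. Conclusion

We have determined, up to constant factors, how well the ship-to-shore problem can be approximated when fuel is ignored, the data are in unary, and $d$ and $\beta$ are bounded. In this setting the two forms of coordination have different prices. Delivery waves cost a constant factor, even when every connector has its own speed and loadings. A strict priority order can cost a factor that grows linearly with the number of levels, up to a ceiling that is logarithmic in the number of consignments. The same factors govern the increase in the optimal makespan and, under the stated complexity assumptions, the accuracy of polynomial-time planning.

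These are worst-case results. Our constants are large, and we do not claim that the algorithms compete with branch-and-price on instances of the present practical size.

Several questions remain. The dependence of the ratio on $d$ has not been optimised, and Proposition 1 shows that some restriction on $d$ is needed. In terms of the input size, a gap remains between the upper bound $O(\log N)$ and the lower bound of order $\log N/\log\log N$. It would also be useful to know whether waves still cost only a constant factor when arbitrarily many resource sets may share a trip, when distances differ widely, or when connectors have to refuel.

## References

Alon, N. (1992). The strong chromatic number of a graph. *Random Structures & Algorithms*, *3*(1), 1–7.

Berger, A., Rouhani, A., & Schröder, M. (2024). Fixed order scheduling with deadlines. arXiv:2412.10760.

Carr, R. D., Fleischer, L. K., Leung, V. J., & Phillips, C. A. (2000). Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA 2000* (pp. 106–115).

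Chen, J., & Miranda, A. (2001). A polynomial time approximation scheme for general multiprocessor job scheduling. *SIAM Journal on Computing*, *31*(1), 1–17.

Christafore Jr., R. (2017). *Generating ship-to-shore bulk fuel delivery schedules for the Marine Expeditionary Unit*. Master thesis, Naval Postgraduate School.

Chudak, F. A., & Shmoys, D. B. (1999). Approximation algorithms for precedence-constrained scheduling problems on parallel machines that run at different speeds. *Journal of Algorithms*, *30*(2), 323–343.

Danielson, M. E. (2018). *Scheduling amphibious connectors to deliver multiple commodities*. Master thesis, Naval Postgraduate School.

Fernandez de la Vega, W., & Lueker, G. S. (1981). Bin packing can be solved within 1 + ε in linear time. *Combinatorica*, *1*(4), 349–355.

Fotakis, D., Matuschke, J., & Papadigenopoulos, O. (2019). Malleable scheduling beyond identical machines. arXiv:1903.11016.

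Fotakis, D., Matuschke, J., & Papadigenopoulos, O. (2021). A constant-factor approximation for generalized malleable scheduling under $M^\natural$-concave processing speeds. arXiv:2111.06733.

Garey, M. R., & Johnson, D. S. (1979). *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman.

Gørtz, I. L., Molinaro, M., Nagarajan, V., & Ravi, R. (2010). Capacitated vehicle routing with non-uniform speeds. arXiv:1012.1850.

Impagliazzo, R., & Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, *62*(2), 367–375.

Kanellopoulos, S. (2026). Finite pinwheel covering. arXiv:2607.28574.

Kawamura, A., & Soejima, M. (2020). Simple strategies versus optimal schedules in multi-agent patrolling. *Theoretical Computer Science*, *839*, 195–206.

Lin, J.-H., & Vitter, J. S. (1992). ε-approximations with minimum packing constraint violation. In *Proceedings of STOC 1992* (pp. 771–782).

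Petrank, E. (1994). The hardness of approximation: Gap location. *Computational Complexity*, *4*(2), 133–157.

Shmoys, D. B., & Tardos, É. (1993). An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, *62*, 461–474.

Strickland, C. W. (2018). *Generating efficient and robust schedules to deliver bulk fuel via amphibious connectors*. Master thesis, Naval Postgraduate School.

Wagenvoort, M., Bouman, P. C., van Ee, M., Lamballais Tessensohn, T., & Postek, K. (2025a). Exact and heuristic approaches for the ship-to-shore problem. *European Journal of Operational Research*, *320*, 115–131.

Wagenvoort, M., Bouman, P., van Ee, M., & Malone, K. (2025b). Evaluating ship-to-shore schedules using simulation. *Journal of Defense Modeling and Simulation*. doi:10.1177/15485129251338299.

Woeginger, G. J. (1997). There is no asymptotic PTAS for two-dimensional vector packing. *Information Processing Letters*, *64*(6), 293–297.

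Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, *3*, 103–128.
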